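\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\on}{\mathbf{1}}
\newcommand{\off}{\mathbf{0}}
\newcommand{\Vup}{\overline{V}}
\newcommand{\Vlo}{\underline{V}}

\begin{document}

\title{\sc On a Class of Monotone Entry and Exit Problems with Arbitrarily Negative Interest Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
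A firm opens and closes finitely many complementary units at fixed costs. The interest rate is a bounded process of any sign and size. We assume that marginal profits increase strictly with an economic indicator, that they outweigh the interest on the switching costs at its extreme values, and that the indicator has an independent L\'evy component with atomless distributions. We prove that optimal decisions forget the horizon and the terminal value, even when the weight of the latter grows exponentially. For all but countably many initial states, exactly one strategy cannot be improved on any bounded time interval, and the finite horizon solutions converge to it. No transversality or spectral condition is needed. For one unit, a geometric Brownian price and a continuous, strictly increasing profit, we characterize the two thresholds, also when the characteristic roots are complex. Apart from a borderline case, we also decide uniqueness in this model for every negative rate. Without monotonicity the picture changes: generic uniqueness holds for all continuous profits of at most exponential growth that diverge at both ends if, and only if, the roots are real.

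\medskip\noindent
{\bf Keywords and phrases.} Optimal switching, real options, negative interest rates, turnpike theorems, free-boundary problems.

\medskip\noindent
{\bf AMS (2020) Subject Classifications.} Primary 93E20; secondary 60G40, 60G51, 91G50.
\end{abstract}

\section{Introduction}

The entry and exit problem of Brennan and Schwartz \cite{BS} and Dixit \cite{Dixit} is the basic model of costly reversible decisions in Real Option Theory. A firm observes an economic indicator $X$, such as the logarithm of a price. It earns $\Pi(X_t)$ per unit of time while it is active, and it pays $k$ at each entry and $l$ at each exit. If $I_t\in\{0,1\}$ is its mode, the firm maximizes
\begin{equation}\label{intro}
E\Big[\int_0^T e^{-rt}\Pi(X_t)I_t\,dt-\sum_{0\le t\le T}e^{-rt}\big(k(\Delta I_t)^++l(\Delta I_t)^-\big)+e^{-rT}G(I_T)\Big],
\end{equation}
where $G$ is a terminal value. The theory for $T=\infty$ (see, for instance, Brekke and {\O}ksendal \cite{BO}, Duckworth and Zervos \cite{DZ} and Johnson and Zervos \cite{JZ}) requires enough discounting for the integral to converge. In Dixit's model, where $e^X$ is a geometric Brownian motion (GBM) with drift $\alpha$ and volatility $\sigma$, this means $r>\max(0,\alpha)$. For finite horizons we refer to Djehiche, Hamad\`ene and Popier \cite{DHP} and Jeon, Kim, Park and Reppen \cite{JKPR}.

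Guerra, Nunes and Oliveira \cite{GNO} proposed to admit negative interest rates and non-monotonic profits in real options. They solved the problem of a single exit, or a single entry, assuming that the positive part of the profit has a finite discounted expectation. This forces
\begin{equation}\label{bound}
r>-\frac{\mu^2}{2\sigma^2},\qquad \mu=\alpha-\frac{\sigma^2}{2},
\end{equation}
which says that the characteristic roots are real and distinct. Their sequel \cite{GNO2}, on general diffusions, keeps the integrability assumption.

Other treatments of negative rates also need something that offsets the growth of the discount factor. It is a restriction on the drift in Battauz, De Donno and Sbuelz \cite{BDS}, a spectral radius condition in Stachurski and Zhang \cite{SZ}, stability of the policy operators in Peng, Stachurski and Yang \cite{PSY}, and a class of controls with positive principal eigenvalue in Bertucci, Lasry and Lions \cite{BLL}. Closest to our question is Morton and Wecker \cite{MW}. They show that the decisions in a finite Markov decision problem can converge although the values diverge, provided that the chain mixes faster than the discount factor grows.

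We ask whether a condition of this kind is needed at all for the \emph{decisions} of the firm to be determined. One may expect so, because for $r<0$ the terminal value in \eqref{intro} has weight $e^{|r|T}$. Our main result, Theorem \ref{main}, shows that it is not needed for monotone problems. It has three main hypotheses:
\begin{itemize}
\item marginal profits increase strictly with $X$, and different units are complements;
\item at extreme values of $X$, marginal profits outweigh the interest on the switching costs;
\item $X$ contains an independent L\'evy process, however small, with atomless distributions.
\end{itemize}
Then no change in a distant terminal value can affect present decisions by more than a small shift of the present state does. For all but countably many initial states there is a unique optimal strategy in the sense of Halkin \cite{Halkin}, and the finite horizon solutions converge to it. The interest rate may be any bounded process independent of the L\'evy component, and the model need not be Markovian. For Dixit's profit $e^z-c_0$ with $r<0$, the only restriction left is $c_0>|r|k$, whatever $\alpha$ and $\sigma>0$ are.

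None of the three hypotheses can simply be dropped. The class of L\'evy processes is exactly the right one (Proposition \ref{shock}). For one unit and a GBM price, Theorem \ref{gbm} gives the thresholds and describes what happens without the second hypothesis, except in a borderline case. Theorem \ref{hump} shows that, without monotonicity, the number in \eqref{bound} is the exact rate below which uniqueness can fail on an open set of data.

The proof replaces the usual contraction in the size of values by a contraction in the size of a shift of the state. Arguments by translation have a long history. We were guided by the sliding method of Berestycki and Nirenberg \cite{BN}, the squeezing of bistable fronts by Chen \cite{Chen}, and the selection of equilibria by Brownian shocks in Frankel and Pauzner \cite{FP}, who also use dominance regions. The lattice arguments go back to Topkis \cite{Topkis}.

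Section \ref{setup} contains the assumptions and the notion of optimality. In Section \ref{strategy} we compare optimal strategies, and in Section \ref{solution} we prove the main theorem and solve the GBM case. Section \ref{sens} studies the dependence of the thresholds on $\alpha$ and $\sigma^2$, and Section \ref{examples} gives the examples. Two appendices contain auxiliary proofs.

\section{Problem set up}\label{setup}

Let $(\Omega,\cF,P)$ be the completed product of two probability spaces. The first one, the \emph{environment}, carries an arbitrary filtration $(\cG_t)$. The second one is the canonical space of a real L\'evy process $Z$, the \emph{permanent shock}. We denote by $(\cF_t)$ the usual augmentation of $\cG_t\vee\sigma(Z_s,s\le t)$, and by $E_t$ the expectation given $\cF_t$. The indicator and the discount factor are
\[
X^x_t=x+A_t+Z_t,\qquad D_t=\exp\Big(-\int_0^t r_s\,ds\Big).
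\]

The firm has $N$ units. Its modes form a sublattice $S$ of $\{0,1\}^N$ that contains $\off=(0,\dots,0)$ and $\on=(1,\dots,1)$. We write $i<j$ when $i\le j$ and $i\ne j$, and $|i|$ for the $\ell^1$ norm. The entry and exit costs are vectors $k,l\in\R^N$ such that all the coordinates of $\kappa=k+l$ are positive, and we put $K=|\kappa|$. A move from $i$ to $j$ costs
\[
c(i,j)=k\cdot(j-i)^++l\cdot(i-j)^+=\max_{-l\le y\le k}y\cdot(j-i).
\]
This cost satisfies the triangle inequality. Since it is a sum of convex functions of the coordinates of $j-i$, it also satisfies
\begin{equation}\label{sub}
c(i\wedge i',j\wedge j')+c(i\vee i',j\vee j')\le c(i,j)+c(i',j').
\end{equation}
The profit rate in mode $i$ is $\Pi_t(i,X^x_t)$. We normalize $\Pi_t(\off,\cdot)=0$, which affects no decision, and we write $\Delta_t(i,j,z)=\Pi_t(j,z)-\Pi_t(i,z)$ for the marginal profits.

\begin{assumption}\label{A1}
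The rate $r$ is $(\cG_t)$-progressive, with $|r|\le R$ for some constant $R$. The process $A$ is a continuous $(\cG_t)$-semimartingale with $A_0=0$, whose finite variation part and quadratic variation have bounded densities. The profit is jointly $(\cG_t)$-progressive and Borel in $z$, and $E\int_0^T|\Pi_t(i,X^x_t)|\,dt<\infty$ for all $i$, $x$ and $T<\infty$.
\end{assumption}

\begin{assumption}\label{A2}
The profit is supermodular in the mode, that is,
$\Pi_t(i\wedge j,z)+\Pi_t(i\vee j,z)\ge\Pi_t(i,z)+\Pi_t(j,z)$.
For every $B>0$ it is bounded on $|z|\le B$, uniformly in $(t,\omega)$, and
\[
\rho_B(h):=\inf_{t,\ \omega,\ i<j,\ |z|\le B}\big[\Delta_t(i,j,z+h)-\Delta_t(i,j,z)\big]>0\qquad\text{for all }h>0.
\]
\end{assumption}

Supermodularity is automatic when $S$ is a chain. Thus it is no restriction for a single unit, or for a choice among capacity levels.

\begin{assumption}\label{A3}
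There are $\eta,b_0>0$ such that, for all $t$, $\omega$, $i<j$ and $-l\le y\le k$, the quantity $\Delta_t(i,j,z)-r_t\,y\cdot(j-i)$ is at least $\eta$ for $z\ge b_0$ and at most $-\eta$ for $z\le-b_0$.
\end{assumption}

If marginal profits tend uniformly to $\pm\infty$ as $z\to\pm\infty$, this holds for every bounded interest rate.

\begin{assumption}\label{A4}
The process $Z$ has a non-zero Gaussian part or an infinite L\'evy measure.
\end{assumption}

Equivalently, $Z_t$ has no atoms for any $t>0$ (Sato \cite[Theorem 27.4]{Sato}). We note that the assumptions are invariant under the \emph{reflection} that replaces $i$ by $\on-i$ and $X$ by $-X$, and interchanges $k$ and $l$.

A \emph{strategy} is an adapted c\`adl\`ag process $I$ with values in $S$, whose number of jumps on each bounded interval is integrable. A strategy that starts at time $t$ comes with an initial mode $I_{t-}$, and may switch at time $t$. A \emph{profit process} is a progressive family $f_t(i)$, supermodular in $i$ and integrable on $[0,T]\times\Omega$ for every $T$. The case $f_t(i)=\Pi_t(i,X^x_t)$ is the problem \emph{for $x$}. We put
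\[
J_{[t,T]}(I)=\int_t^TD_uf_u(I_u)\,du-\sum_{u\in[t,T]}D_u\,c(I_{u-},I_u),
\]
and define $J_{[t,T[}$ in the same way.

\begin{defi}\label{def}
A strategy $I$ is \emph{$T$-optimal} if $EJ_{[0,T]}(I)\ge EJ_{[0,T]}(I')$ for every strategy $I'$ with $I'_{0-}=I_{0-}$ and $I'_T=I_T$. It is \emph{optimal} if it is $T$-optimal for every $T$.
\end{defi}

This is the finite optimality of Halkin \cite{Halkin}. A $T$-optimal strategy is $T'$-optimal for every $T'\le T$. A maximizer of $E[J_{[0,T]}(I)+D_TG(I_T)]$ is $T$-optimal, whatever the integrable $\cF_T$-measurable terminal value $G$ is. Likewise, a solution of a classical infinite horizon problem with finite value is optimal. Statements about all $T$-optimal or all optimal strategies therefore cover these cases.

Given $T$ and an $\cF_T$-measurable terminal mode $\iota$, a \emph{maximizer from $(t,i)$} is a strategy that maximizes $EJ_{[t,T]}$ subject to $I_{t-}=i$ and $I_T=\iota$. Existence needs only a bounded rate, and is proved in Appendix \ref{appA}.

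\begin{prop}\label{exist}
Let $r$ be bounded and let $f$ be a profit process. Then maximizers always exist. Moreover, for each initial mode there are maximizers $I^n$, with horizon $n$ and terminal mode $\on$, that decrease $dt\otimes dP$-a.e.\ to an optimal strategy.
\end{prop}

\section{The optimal strategy}\label{strategy}

For data $(f,T,\iota)$, we define the value by $D_tV_t(i)=E_tJ_{[t,T]}(I)$, where $I$ is a maximizer from $(t,i)$. Pasting strategies shows that a maximizer also maximizes this conditional expectation, and that it remains a maximizer from any later time. Hence, for $t<s\le T$ and every strategy $I$ from $(t,i)$,
\begin{equation}\label{dpp}
D_tV_t(i)\ge E_t\big[J_{[t,s[}(I)+D_sV_s(I_{s-})\big],\quad\text{with equality for maximizers.}
\end{equation}
The triangle inequality gives $V_t(i)\ge V_t(j)-c(i,j)$, so that
\begin{equation}\label{box}
-l\cdot(j-i)\le V_t(j)-V_t(i)\le k\cdot(j-i)\qquad\text{for }i\le j.
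\end{equation}

\subsection{Comparison of two problems}

For functions $F,F'$ on $S$, let
\[
\delta(F,F')=\max_{i,j\in S}\big[F(i)+F'(j)-F(i\wedge j)-F'(i\vee j)\big]\ge0.
\]
It measures by how much $F$ can favour higher modes relative to $F'$. By \eqref{box}, $\delta\le K$ for any two values. Using first the pair $(i,i\wedge j)$ and then the pair $(i,j)$, we get
\[
F(i)-F(i\wedge j)\le\delta(F,F')+F'(i)-F'(i\wedge j)\le\delta(F,F')+\delta(F',F'')+F''(i\vee j)-F''(j).
\]
Therefore
\begin{equation}\label{tri}
\delta(F,F'')\le\delta(F,F')+\delta(F',F'').
\end{equation}

\begin{lemma}\label{exchange}
Let $V,V'$ be the values for $(f,T,\iota)$ and $(f',T,\iota')$, and let $I,I'$ be corresponding maximizers from $(t,i)$ and $(t,j)$. Put
\[
w_u=\big[f'_u(I_u)-f'_u(I_u\wedge I'_u)\big]-\big[f_u(I_u)-f_u(I_u\wedge I'_u)\big].
\]
Let either $\tau=\inf\{u\ge t:I_u\le I'_u\}$ or $\tau=\infty$. Then, for $t<s\le T$,
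\begin{multline}\label{key}
D_t\big[V_t(i)+V'_t(j)-V_t(i\wedge j)-V'_t(i\vee j)\big]\\
\le E_t\Big[-\int_t^{\tau\wedge s}D_uw_u\,du+\mathcal I_{\{\tau\ge s\}}D_s\,\delta(V_s,V'_s)\Big].
\end{multline}
\end{lemma}

\begin{proof}
Let $(\hat I,\hat I')$ start from $(i\wedge j,i\vee j)$, be equal to $(I\wedge I',I\vee I')$ before $\tau$, and be equal to $(I,I')$ from $\tau$ on. At time $\tau$ the two descriptions agree. By \eqref{sub}, at each instant the new pair pays at most the switching costs of the old pair. Supermodularity of $f'$ gives
\[
f_u(I_u\wedge I'_u)+f'_u(I_u\vee I'_u)-f_u(I_u)-f'_u(I'_u)\ge w_u.
\]
Thus, on $[t,s[$, the new pair earns at least $\int_t^{\tau\wedge s}D_uw_u\,du$ more than the old one. We apply \eqref{dpp} as an equality to $I,I'$ and as an inequality to $\hat I,\hat I'$, and subtract. The terms at time $s$ cancel on $\{\tau<s\}$, and contribute at most $D_s\delta(V_s,V'_s)$ on $\{\tau\ge s\}$.
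\end{proof}

\begin{corollary}\label{mono}
We have $\delta(V_t,V'_t)=0$ on any event of $\cF_t$ on which $\iota\le\iota'$ and $f'_u-f_u$ is non-decreasing on $S$ for all $u\in[t,T]$. In particular, $V_t$ is supermodular.
\end{corollary}

\begin{proof}
On that event $w\ge0$. Also $\delta(V_T,V'_T)=0$ there, by \eqref{sub}, because $V_T(i)=-c(i,\iota)$. We take $s=T$ in \eqref{key}.
\end{proof}

\subsection{A verification lemma}

The next lemma certifies that all the units are kept open for some time.

\begin{lemma}\label{barrier}
Let $I$ be a maximizer on $[t,T]$ and let $\theta$ be a stopping time with values in $[t,T]$. Let $y$ and $\lambda$ be bounded progressive $\R^N$-valued processes on $[t,\theta]$, with $y$ c\`adl\`ag, such that $D_uy_u-\int_t^uD_s\lambda_s\,ds$, stopped at $\theta$, is a martingale. Suppose that, on $\{\theta>t\}$:
\begin{itemize}
\item[a)] $y_t=k$, $y\le k$ on $[t,\theta]$, and $y\ge-l$ on $[t,\theta[$;
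\item[b)] $y_\theta\le-l$ or $I_\theta=\on$;
\item[c)] $f_u(\on)-f_u(i)+(\on-i)\cdot\lambda_u>0$ for all $i\ne\on$ and $u\in[t,\theta[$.
\end{itemize}
Then $I=\on$ on $[t,\theta[$, almost surely.
\end{lemma}

\begin{proof}
Let $I'$ be equal to $\on$ on $[t,\theta[$ and to $I$ elsewhere, and put $e_u=\on-I_u$. On $\{\theta>t\}$, we bound from below the switching cost that $I'$ saves relative to $I$.

At time $t$ the saving is at least $-c(I_t,\on)=-y_t\cdot e_t$. At $u\in\,]t,\theta[$ it is $c(I_{u-},I_u)\ge-y_u\cdot\Delta e_u$. At time $\theta$ it is $k\cdot e_{\theta-}$ if $I_\theta=\on$, and it is at least $-c(\on,I_{\theta-})=-l\cdot e_{\theta-}$ in any case. By a) and b), it is therefore at least $y_\theta\cdot e_{\theta-}$.

After discounting and summation by parts, these bounds add up to $\int_{]t,\theta]}e_{u-}\cdot d(Dy)_u$. Hence
\[
0\ge E\big[J_{[t,T]}(I')-J_{[t,T]}(I)\big]\ge E\int_t^\theta D_u\big[f_u(\on)-f_u(I_u)+e_u\cdot\lambda_u\big]du.
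\]
The result follows from c) and the right continuity of $I$.
\end{proof}

\begin{lemma}\label{dom}
Under Assumptions \ref{A1} and \ref{A3}, there are constants $b,T_0$ with the following property. For any $x$, $T$ and $\iota$, any maximizer $I$ for $x$, and any $t\le T-T_0$ in its time interval, we have a.s.
\[
I_t=\on\ \text{ on }\{X^x_t\ge b\},\qquad I_t=\off\ \text{ on }\{X^x_t\le-b\}.
\]
The upper bounds in \eqref{box} are equalities on the first event, and the lower bounds are equalities on the second.
\end{lemma}

\begin{proof}
Fix a smooth $\varphi_0:\R\to[0,1]$, equal to $1$ on $]-\infty,0]$ and to $0$ on $[1,\infty[$, and let $\varphi(z)=\varphi_0((z-b_0)/(b-b_0))$. By It\^o's formula, $\varphi(X^x)$ is a martingale plus a drift $\int\chi_u\,du$, with
\[
|\chi|\le C\big(\|\varphi'\|_\infty+\|\varphi''\|_\infty\big)+\int_{|z|>1}\min\big(1,\|\varphi'\|_\infty|z|\big)\,\nu(dz),
\]
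where $\nu$ is the L\'evy measure. We choose $b$ so large that $|\chi|\le\eta/(3K)$, and we set $T_0=3K/\eta$.

Let $\psi_u=(u-t)/T_0+\varphi(X^x_u)$ and $y_u=k-\psi_u\kappa$. On $\{X^x_t\ge b\}$, let $\theta$ be the first time at which $\psi\ge1$, so that $t<\theta\le t+T_0$. Elsewhere let $\theta=t$. Conditions a) and b) of Lemma \ref{barrier} hold, and
$\lambda_u=-r_uy_u-(1/T_0+\chi_u)\kappa$.
Before $\theta$ we have $X^x_u>b_0$, so the expression in c) is at least $\eta/3$. Hence $I_t=\on$ on $\{X^x_t\ge b\}$.

If $I$ is a maximizer from $(t,i)$, the same path started from mode $\on$ shows that $V_t(\on)\ge V_t(i)+k\cdot(\on-i)$ on this event. So the upper bounds in \eqref{box} are attained. The other half follows by reflection, after enlarging $b$ if necessary.
\end{proof}

\subsection{Study of the shifts of the state}

In this subsection, Assumptions \ref{A1}--\ref{A4} hold. We denote by $\Vup^x$ and $\Vlo^x$ the values for $x$ with horizon $T$ and terminal modes $\on$ and $\off$, respectively. Let
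\[
Q_u(\varepsilon)=\sup_zP(z\le Z_u<z+\varepsilon),\qquad q(\varepsilon)=\int_0^1Q_u(\varepsilon)\,du.
\]
Since $Q_u$ is non-increasing in $u$, we have $Q_1\le q$. By Assumption \ref{A4} and dominated convergence, $q(\varepsilon)\to0$ as $\varepsilon\downarrow0$. If $Z$ has a Gaussian part with volatility $\sigma>0$, then $Q_u(\varepsilon)\le\varepsilon/(\sigma\sqrt{2\pi u})$, and so $q(\varepsilon)\le\varepsilon/\sigma$.

The first step is a modulus of continuity that does not depend on the horizon.

\begin{lemma}\label{cont}
There is a constant $C_0$ such that $\delta(\Vlo^{x+\varepsilon}_t,\Vlo^x_t)\le C_0\,q(\varepsilon)$ for all $x\in\R$, $0<\varepsilon\le1$ and $T-t\ge T_0+1$.
\end{lemma}

\begin{proof}
Let $z_u=\varepsilon\lfloor(x+Z_u)/\varepsilon\rfloor$. Given $\cF_t\vee\cG_\infty$, each value of $z_u$ has probability at most $Q_{u-t}(\varepsilon)$. Suppose that the $\cG_\infty$-measurable variables $\Phi(z)$, $z\in\varepsilon\mathbb Z$, are non-decreasing in $z$, with total increase at most a constant $M$. A telescoping sum then gives
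\begin{equation}\label{grid}
E_t\big[\Phi(z_u+2\varepsilon)-\Phi(z_u)\big]\le2M\,Q_{u-t}(\varepsilon).
\end{equation}
We use \eqref{key} with $s=t+1$ and the first choice of $\tau$, the unprimed problem being the one for $x+\varepsilon$ and the primed problem the one for $x$.

\emph{The integral.} For $u<\tau\wedge s$ we have $I_u\ne\off$ and $I'_u\ne\on$. By Lemma \ref{dom}, $X^x_u+\varepsilon>-b$ and $X^x_u<b$, so both points lie in $[-b-1,b+1]$. Let $\pi$ be the projection onto this interval, and let $\Phi(z)=\sum_{i<j}\Delta_u(i,j,\pi(z+A_u))$. Then $-w_u\le\Phi(z_u+2\varepsilon)-\Phi(z_u)$. By Assumption \ref{A2} and \eqref{grid}, the integral contributes at most a constant times $D_tq(\varepsilon)$.

\emph{The term at time $s$.} For $z\in\varepsilon\mathbb Z$, let $v^z$ be the value at time $s$, with terminal mode $\off$, when the indicator is
\[
\xi^z_u=z+A_u+Z_u-Z_s,\qquad u\ge s.
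\]
The corresponding profit is integrable. Indeed, it is independent of $Z_s$, and on $\{|Z_s|\le n\}$ it lies between the profits for $z-n$ and $z+n$.

The data of this problem involve only the environment and the increments of $Z$ after $s$. Freezing the path of $Z$ on $[0,s]$ turns any strategy into one that uses only these. By Fubini's theorem, a maximizer among the latter strategies is a maximizer among all strategies. Hence $v^z$ is $\cG_\infty$-measurable, up to null sets.

On $\{z_s=z\}$ we have $\xi^z\le X^x\le X^{x+\varepsilon}\le\xi^{z+2\varepsilon}$ from time $s$ on. Corollary \ref{mono} and \eqref{tri} give
\[
\delta(\Vlo^{x+\varepsilon}_s,\Vlo^x_s)\le\delta(v^{z+2\varepsilon},v^z)\qquad\text{on }\{z_s=z\}.
\]
Now put $\Phi(z)=\sum_{i<j}(v^z(j)-v^z(i))$. Each term is non-decreasing in $z$ by Corollary \ref{mono}, and its total increase is at most $K$ by \eqref{box}. Since $v^z$ is supermodular, $\delta(v^{z+2\varepsilon},v^z)\le\Phi(z+2\varepsilon)-\Phi(z)$. By \eqref{grid}, the term at time $s$ is at most a constant times $D_tQ_1(\varepsilon)\le D_tq(\varepsilon)$.
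\end{proof}

The second step shows that a small advantage in the state eventually compensates for the largest possible disadvantage at the horizon.

\begin{prop}\label{slide}
For every $h>0$ there is $n(h)<\infty$ such that
\begin{equation}\label{claim}
\delta(\Vup^x_t,\Vlo^{x+h}_t)=0\qquad\text{for all }x\in\R\text{ and }T-t\ge n(h).
\end{equation}
If $Z$ has a Gaussian part and $\inf_{0<h\le1}\rho_B(h)/h>0$ for every $B$, then one can take $n(h)\le C(1+\log(1/h))$ for $h\le1$.
\end{prop}

\begin{proof}
If $h\ge2b$, then $X^x_t\le-b$ or $X^{x+h}_t\ge b$. In both cases, Lemma \ref{dom} and \eqref{box} give \eqref{claim}, with $n(h)=T_0+1$.

Now let $h>0$ be arbitrary, and choose $\varepsilon\in\,]0,1]$ such that
\begin{equation}\label{step}
e^{2R}C_0\,q(\varepsilon)\le\rho_b(h).
\end{equation}
Suppose that \eqref{claim} holds for $h+\varepsilon$, with $n(h+\varepsilon)\ge T_0+1$. We show that it holds for $h$, with $n(h)=n(h+\varepsilon)+1$. Let $T-t\ge n(h)$ and $s=t+1$. By \eqref{tri} and Lemma \ref{cont},
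\[
\delta(\Vup^x_s,\Vlo^{x+h}_s)\le\delta(\Vup^x_s,\Vlo^{x+h+\varepsilon}_s)+\delta(\Vlo^{x+h+\varepsilon}_s,\Vlo^{x+h}_s)\le C_0\,q(\varepsilon).
\]
We apply \eqref{key} to $\Vup^x$ and $\Vlo^{x+h}$, with the first choice of $\tau$. Here $w\ge0$. For $u<\tau\wedge s$ we have $I_u\wedge I'_u<I_u$, and Lemma \ref{dom} gives $-b<X^x_u<b-h$. Hence $w_u\ge\rho_b(h)$ for such $u$. On $\{\tau\ge s\}$ it follows that
\[
\int_t^sD_uw_u\,du\ge D_te^{-R}\rho_b(h)\ge D_sC_0\,q(\varepsilon).
\]
So the right-hand side of \eqref{key} is non-positive, as required.

Since $\rho_b$ is non-decreasing, the same $\varepsilon$ satisfies \eqref{step} for $h,h+\varepsilon,h+2\varepsilon,\dots$. Finitely many steps therefore connect $h$ to a shift larger than $2b$. Under the additional hypotheses, \eqref{step} holds for all $h\le1$ with $\varepsilon=\varepsilon_0h$, for a fixed $\varepsilon_0\in\,]0,1]$. Then $\lceil\log(1/h)/\log(1+\varepsilon_0)\rceil$ steps connect $h$ to a shift of at least $1$, and a bounded number of further steps suffices.
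\end{proof}

\section{Solution to the entry and exit problem}\label{solution}

\subsection{The general model}

We can now state the main result.

\begin{teo}\label{main}
Let Assumptions \ref{A1}--\ref{A4} hold. There is a finite function $n(h)$, $h>0$, such that the following statements are true.
\begin{itemize}
\item[1)] Let $I$ be $T$-optimal for $x$ and let $I'$ be $T$-optimal for $x+h$, with $I_{0-}\le I'_{0-}$. Then, almost surely, $I_t\le I'_t$ for all $t<T-n(h)$.
\item[2)] Fix the initial mode. For every $x$ outside a countable set there is exactly one optimal strategy $I^x$, up to indistinguishability, and for every $t$
\begin{equation}\label{turnpike}
\lim_{T\to\infty}\ \sup\Big\{E\int_0^t|I_u-I^x_u|\,du:\ I\text{ is $T$-optimal for }x\Big\}=0.
\end{equation}
\item[3)] If $Z$ has a Gaussian part and $\inf_{0<h\le1}\rho_B(h)/h>0$ for every $B$, then $n(h)\le C(1+\log(1/h))$ for $h\le1$.
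\end{itemize}
\end{teo}

\begin{proof}
We take $n(h)$ from Proposition \ref{slide}, which gives 3).

In 1), the strategies $I$ and $I'$ are maximizers for the terminal modes $I_T$ and $I'_T$. Let $V,V'$ be the corresponding values, and let $s=T-n(h)>0$. By \eqref{tri}, Corollary \ref{mono} and Proposition \ref{slide},
\[
\delta(V_s,V'_s)\le\delta(V_s,\Vup^x_s)+\delta(\Vup^x_s,\Vlo^{x+h}_s)+\delta(\Vlo^{x+h}_s,V'_s)=0.
\]
We use \eqref{key} with $t=0$ and $\tau=\infty$. Its left-hand side vanishes because the initial modes are ordered, so $E\int_0^sD_uw_u\,du\le0$. But $w_u\ge0$, and $w_u>0$ unless $I_u\le I'_u$. Right continuity gives 1).

For 2), choose an optimal strategy $I^x$ for each $x$, by Proposition \ref{exist}. By 1), the function
\[
m(x)=E\int_0^\infty e^{-u}|I^x_u|\,du
\]
is non-decreasing. If $I$ is $T$-optimal for $x$ and $T>t+n(h)$, then both $I$ and $I^x$ lie between $I^{x-h}$ and $I^{x+h}$ on $[0,t]$. Thus
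\[
E\int_0^t|I_u-I^x_u|\,du\le e^t\big(m(x+h)-m(x-h)\big).
\]
This proves \eqref{turnpike}, and with it uniqueness, at every continuity point of $m$.
\end{proof}

Statement 1) has no exceptional initial states. In case 3), it says that the terminal value can affect the decisions up to time $t$ no more than a shift of the state that is exponentially small in $T-t$.

\subsection{The geometric Brownian motion}\label{secgbm}

Let now $N=1$, let $r$ be constant, and let $X^x_t=x+\mu t+\sigma W_t$ with $\sigma>0$ and $\mu=\alpha-\sigma^2/2$. The price $e^X$ is a GBM with drift $\alpha$. The profit of the active firm is a continuous function $\Pi$ with $|\Pi(z)|\le Ce^{C|z|}$. Put
\[
\cL u=\tfrac12\sigma^2u''+\mu u'-ru.
\]

\begin{lemma}\label{verif}
Let $u:\R\to[-l,k]$ be $C^1$ and piecewise $C^2$, with bounded derivatives. Suppose that a strategy enters only where $u=k$, exits only where $u=-l$, is active where $\Pi+\cL u>0$, and is idle where $\Pi+\cL u<0$. Then it is optimal.
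\end{lemma}

\begin{proof}
By It\^o's formula and summation by parts, for any strategy $I$ the payoff $EJ_{[0,T]}(I)$ equals
\[
E\Big[u(x)I_{0-}-D_Tu(X_T)I_T+\int_0^TD_tI_t(\Pi+\cL u)(X_t)\,dt-\sum_{t\le T}D_t\big(c(I_{t-},I_t)-u(X_t)\Delta I_t\big)\Big].
\]
The terms of the last sum are non-negative. The given strategy makes them vanish and maximizes the integrand.
\end{proof}

Let $d_1,d_2$ be the roots of $\frac12\sigma^2d^2+\mu d-r$, with $d_1\le d_2$ when they are real. We define
\[
\ell=\frac{\pi}{|\operatorname{Im}d_1|}\in\,]0,\infty],\qquad g(z)=\frac{2}{\sigma^2}\,\frac{e^{d_2z}-e^{d_1z}}{d_2-d_1},\qquad H(z)=\int_0^zg(s)\,ds,
\]
with $g(z)=2\sigma^{-2}ze^{d_1z}$ for a double root. The function $g$ is positive on $]0,\ell[$ and negative on $]-\ell,0[$. If $v(z_0)=0$, then
\begin{equation}\label{voc}
v(z)=\tfrac12\sigma^2v'(z_0)\,g(z-z_0)+\int_{z_0}^zg(z-s)\,\cL v(s)\,ds.
\end{equation}
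In particular, $\cL H=1$. Let $\Gamma_\pm=H(\pm\ell)\in\,]0,\infty]$. For $r\ge0$ we have $d_2\ge0$ and $\Gamma_+=\infty$. For $r<0$, a direct integration gives $\Gamma_\pm=(1+e^{\mp\mu\ell/\sigma^2})/|r|$, also when $\ell=\infty$. In this case $1/\Gamma_++1/\Gamma_-=|r|$, and we define
\begin{equation}\label{pstar}
p^*=rk+\frac{\kappa}{\Gamma_-}=-rl-\frac{\kappa}{\Gamma_+}\in[rk,-rl].
\end{equation}

The \emph{threshold strategy} $(\gamma,\zeta)$ exits as soon as $X\le\gamma$ and enters as soon as $X\ge\zeta$. The solution of $\cL u=-\Pi$ with $u(a)=-l$ and $u'(a)=0$ is
\[
u_a(z)=-l-\int_a^zg(z-s)\big(\Pi(s)+rl\big)\,ds,
\]
and we look for thresholds that satisfy
\begin{equation}\label{fit}
u_\gamma(\zeta)=k,\qquad u_\gamma'(\zeta)=0,\qquad 0<\zeta-\gamma<\ell.
\end{equation}
When $d_1\ne d_2$, integration by parts shows that the two equalities are equivalent to
\[
\int_\gamma^\zeta e^{-d_is}\,\Pi(s)\,ds=\tfrac12\sigma^2d_{3-i}\big(ke^{-d_i\zeta}+le^{-d_i\gamma}\big),\qquad i=1,2.
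\]
These have the form of the threshold equations in \cite{GNO}, but the roots may now be complex. For increasing $\Pi$ we write $p_\pm=\lim_{z\to\pm\infty}\Pi(z)$. The following result is proved in Appendix \ref{appB}.

\begin{prop}\label{shoot}
Let $\Pi$ be strictly increasing, with $p_-<-rl-\kappa/\Gamma_+$ and $p_+>\max(rk,-rl)$. Then \eqref{fit} has a solution. Every solution satisfies $u_\gamma'>0$ on $]\gamma,\zeta[$ and $u_\gamma''(\gamma)>0>u_\gamma''(\zeta)$. The last two inequalities mean that $\Pi(\gamma)<-rl$ and $\Pi(\zeta)>rk$.
\end{prop}

Extend $u_\gamma$ from $[\gamma,\zeta]$ by the constants $-l$ and $k$. Lemma \ref{verif} then shows that the threshold strategy given by Proposition \ref{shoot} is optimal.

\begin{teo}\label{gbm}
In the setting of this subsection, let $\Pi$ be strictly increasing.
\begin{itemize}
\item[1)] Let $r$ be any real number such that $p_-<\min(rk,-rl)$ and $p_+>\max(rk,-rl)$. Then \eqref{fit} has exactly one solution. For every initial state and mode, the threshold strategy $(\gamma,\zeta)$ is the only optimal strategy, and \eqref{turnpike} holds.
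\item[2)] Let $r<0$ and $p^*\notin\{p_-,p_+\}$. For every initial state and mode, the optimal strategy is unique if, and only if,
\[
p_-\notin[rk,p^*]\qquad\text{and}\qquad p_+\notin[p^*,-rl].
\]
\end{itemize}
\end{teo}

\begin{proof}
1) Assumptions \ref{A1}--\ref{A4} hold, and so do the hypotheses of Proposition \ref{shoot}. In the proof of Theorem \ref{main} we may therefore take for $I^x$ the threshold strategy given by any solution of \eqref{fit}. For fixed $t>0$, almost surely neither $\gamma$ nor $\zeta$ is a local extreme value of $X^x$ on $[0,t]$, endpoints included. Hence $I^{x+h}_t\to I^x_t$ a.s.\ as $h\to0$, and $m$ is continuous everywhere. This gives uniqueness and \eqref{turnpike} for all $x$. Different solutions of \eqref{fit} would give different optimal strategies, so there is only one.

2) Lemma \ref{verif}, with constant $u$, shows that being always active is optimal if $p_-\ge rk$, and that being always idle is optimal if $p_+\le-rl$. If both inequalities hold, then uniqueness fails, and so does the stated condition. If neither holds, then part 1) applies and the condition is satisfied. The reflection replaces $(p_-,p^*,p_+)$ by $(-p_+,-p^*,-p_-)$. It remains, therefore, to treat the case $p_-\ge rk$ and $p_+>-rl$, in which the condition reads $p_->p^*$.

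If $p_-<p^*$, Proposition \ref{shoot} provides an optimal threshold strategy, which differs from being always active.

Suppose that $p_->p^*$. Part 1) applies to $\Pi^n(z)=\Pi(z)-(z+n)^-$. Let $(\gamma_n,\zeta_n)$ be its thresholds and $u_n$ the corresponding extended function. By \eqref{pstar}, there is $L<\ell$ with $(p_--rk)H(-L)>\kappa$. We claim that $\zeta_n<L-n$.

Otherwise, consider $v=k-u_n$ on $[\zeta_n-L,\zeta_n]$, where $\Pi^n=\Pi$. To the right of $\gamma_n$ we have $\cL v=\Pi-rk\ge p_--rk$. If $\gamma_n$ lies in this interval, then to its left $\cL v=-rl-rk>\Pi(\gamma_n)-rk\ge p_--rk$. Formula \eqref{voc} at $z_0=\zeta_n$ gives $v(\zeta_n-L)>\kappa$, which is impossible. Hence $\gamma_n<\zeta_n\to-\infty$.

Let $I$ be optimal for $\Pi$. Let $I'$ be a maximizer for $\Pi^n$ with the same initial mode, horizon $T$ and terminal mode $0$. By \eqref{sub} and $\Pi^n\le\Pi$, replacing $(I,I')$ by $(I\vee I',I\wedge I')$ does not lower the sum of the two payoffs, and it keeps the terminal modes. So $I\wedge I'$ is $T$-optimal for $\Pi^n$. Letting $T\to\infty$ and using part 1), we see that $I$ dominates the threshold strategy $(\gamma_n,\zeta_n)$. Letting $n\to\infty$ gives $I\equiv1$.
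\end{proof}

\begin{remark}
Formally, $u=V(1)-V(0)$ solves $\partial_Tu=\cL u+\Pi$ under the constraint $-l\le u\le k$. For $r<0$ this is a forced version of the double obstacle Allen--Cahn equation studied by Chen and Elliott \cite{CE}. Activity and idleness are its two stable phases, and $p^*$ plays the role of the profit level at which the front between them stands still. This picture explains the results, but it is not used in the proofs.
\end{remark}

\section{Sensitivity analysis}\label{sens}

Theorem \ref{gbm} has a consequence with no counterpart for positive rates. When the roots are complex, the width of the hysteresis band satisfies
\[
\zeta-\gamma<\frac{\pi\sigma^2}{\sqrt{2|r|\sigma^2-\mu^2}},
\]
for all the profits and all the costs allowed in part 1). Next, we study the effects of the drift and of the volatility.

\begin{prop}
Under the hypotheses of Theorem \ref{gbm}, part 1), the thresholds are $C^1$ functions of $(\alpha,\sigma^2)$, and both have negative derivatives with respect to $\alpha$. If the roots are real, then $\partial\gamma/\partial\sigma^2<0$ when $d_2\ge1$, and $\partial\zeta/\partial\sigma^2>0$ when $d_1\le1$. In particular, for $\alpha\le r$ volatility lowers the exit threshold and raises the entry threshold.
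\end{prop}

\begin{proof}
Write $u=u_\gamma$. The Jacobian of \eqref{fit} in $(\gamma,\zeta)$ is triangular, with the non-zero diagonal entries $(\Pi(\gamma)+rl)g(\zeta-\gamma)$ and $u''(\zeta)$. So the implicit function theorem applies.

Let a dot denote the derivative with respect to a parameter. Then $\cL\dot u=-F$, where $F=u'$ for $\alpha$ and $F=(u''-u')/2$ for $\sigma^2$. Moreover, $\dot u$ vanishes at $\gamma$ and at $\zeta$, while $\dot u'(\gamma)=-u''(\gamma)\dot\gamma$ and $\dot u'(\zeta)=-u''(\zeta)\dot\zeta$. Applying \eqref{voc} at each threshold, we obtain
\[
\operatorname{sgn}\dot\gamma=-\operatorname{sgn}\int_\gamma^\zeta g(\zeta-s)F(s)\,ds,\qquad
\operatorname{sgn}\dot\zeta=\operatorname{sgn}\int_\gamma^\zeta g(\gamma-s)F(s)\,ds.
\]
Since $u'>0$, the statement about $\alpha$ follows. For $\sigma^2$, integration by parts turns the two integrals into $\frac12\int u'(s)(g'-g)(\zeta-s)\,ds$ and $\frac12\int u'(s)(g'-g)(\gamma-s)\,ds$. Now
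\[
(g'-g)(z)=2\sigma^{-2}e^{d_1z}+(d_2-1)g(z)=2\sigma^{-2}e^{d_2z}+(d_1-1)g(z).
\]
This is positive for $z>0$ if $d_2\ge1$, and for $z<0$ if $d_1\le1$. Finally, the characteristic polynomial takes the value $\alpha-r$ at $1$, so $\alpha\le r$ implies $d_1\le1\le d_2$.
\end{proof}

\section{Examples}\label{examples}

\subsection{Increasing profit functions}

Let $\Pi(z)=z$, $\mu=0$, $k=l>0$ and $r<0$. Condition \eqref{bound} fails for every such rate. With $\varpi=\sqrt{2|r|}/\sigma$, the solution of \eqref{fit} is given by $\gamma=-\zeta$ and
\[
\tan(\varpi\zeta)-\varpi\zeta=\varpi|r|k,\qquad 0<\varpi\zeta<\pi/2.
\]

For Dixit's profit $\Pi(z)=e^z-c_0$ and $r<0$, Theorem \ref{gbm} gives three regimes. If $c_0>|r|k$, a threshold strategy is the only optimal one. If $-p^*<c_0\le|r|k$, a threshold strategy and permanent activity are both optimal. If $c_0<-p^*$, only permanent activity is optimal. The middle regime shows that Assumption \ref{A3} cannot be dropped from Theorem \ref{main}.

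\subsection{Non-monotonic profit functions}

We keep the setting of Section \ref{secgbm}. To distinguish isolated ties from a persistent lack of uniqueness, we add a constant $p$ to the profit.

\begin{teo}\label{hump}
\begin{itemize}
\item[1)] Let $r\ge-\mu^2/(2\sigma^2)$, and suppose that $|\Pi(z)|\to\infty$ as $|z|\to\infty$. For each initial state and mode, the profit $\Pi+p$ has a unique optimal strategy for all but countably many $p\in\R$.
\item[2)] Let $r<-\mu^2/(2\sigma^2)$. There is a strictly concave quadratic function $\Pi$ such that $\Pi+p$ has at least two optimal strategies, for both initial modes and all $(x,p)$ in a neighbourhood of $(0,0)$.
\end{itemize}
\end{teo}

\begin{proof}
1) Let $p<p'$, and let $I,I'$ be optimal for $\Pi+p$ and $\Pi+p'$. Let $V,V'$ be the values for the terminal modes $I_T,I'_T$. The proof of Lemma \ref{dom} treats each half-line separately and does not use monotonicity. It applies with either sign of the profit on either half-line, after replacing $\varphi(z)$ by $\varphi(-z)$ if necessary. Hence there are $b,T_0$ such that all maximizers of the two problems agree at each time $u\le T-T_0$, a.s.\ on $\{|X_u|\ge b\}$.

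We use \eqref{key} with $s=T-T_0$ and the first choice of $\tau$. Then $w\ge0$, and on $\{\tau\ge s\}$ the process $X$ stays in $[-b,b]$ during $[t,s]$. Girsanov's theorem and the distribution of the Brownian exit time give
\[
\delta(V_t,V'_t)\le C\exp\Big(-\Big(r+\frac{\mu^2}{2\sigma^2}+\frac{\pi^2\sigma^2}{8b^2}\Big)(s-t)\Big),
\]
which tends to $0$ as $T\to\infty$. On the other hand, \eqref{key} on $[0,t]$ with $\tau=\infty$ gives
\[
(p'-p)\,E\int_0^tD_u(I_u-I'_u)^+du\le E\big[D_t\,\delta(V_t,V'_t)\big].
\]
Thus $I\le I'$. We conclude as in Theorem \ref{main}, with $p$ in the place of $x$.

2) Here $\ell<\infty$ and $\Gamma_\pm>1/|r|$. We can therefore choose
\[
rk+\frac{\kappa}{\min(\Gamma_+,\Gamma_-)}<p_0<p_1<-rl,
\]
and set $\Pi(z)=p_1-\varepsilon z^2$, with $0<\varepsilon(\ell+1)^2<p_1-p_0$. For $|x|\le1$ and small $|p|$, we have $\Pi+p<-rl$ everywhere and $\Pi+p>p_0$ on $[x-\ell,x+\ell]$. By the first inequality and Lemma \ref{verif}, being always idle is optimal.

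The function $y(z)=k-(p_0-rk)H(z-x)$ satisfies $\cL y=-p_0$ and $y(x)=k$. It is at most $k$ on $[x-\ell,x+\ell]$, and it is smaller than $-l$ at both ends. Let $\theta>0$ be the first time at which $y(X)=-l$. Lemma \ref{barrier}, applied with $\theta\wedge T$, shows that every maximizer with terminal mode $1$ is active on $[0,\theta\wedge T[$. By Proposition \ref{exist}, some optimal strategy is active on $[0,\theta[$.
\end{proof}

\subsection{Shocks with atoms and transitory shocks}

The first statement below shows that the conclusion of Theorem \ref{main} fails, in some model, for every L\'evy process excluded by Assumption \ref{A4}. The second one shows that a mean reverting diffusion cannot take the place of the permanent shock, however mildly negative the rate is.

\begin{prop}\label{shock}
Let $N=1$ and $k=l=1$. In each of the following cases, Assumptions \ref{A1}--\ref{A3} hold and there are at least two optimal strategies for every $x$ in an interval.
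\begin{itemize}
\item[1)] $Z$ is a compound Poisson process with rate $\Lambda\ge0$ plus a drift, $A$ cancels this drift, $\Pi(z)=z$, and $r<-2\Lambda$.
\item[2)] $Z=0$, $dA_t=-\operatorname{sgn}(A_t)\,dt+dW_t$, $r<0$, and $\Pi(z)=\varepsilon z$ with $\varepsilon>0$ sufficiently small.
\end{itemize}
\end{prop}

\begin{proof}
We exhibit $y$ and $\theta>0$ to which Lemma \ref{barrier} applies, as in the last proof. This gives an optimal strategy that is active at time $0$, and the reflection gives one that is idle at time $0$.

1) Let $\theta$ be the first jump time, with $y=1$ before $\theta$ and $y_\theta=-1$. Then $\lambda=|r|-2\Lambda$, and condition c) holds for $|x|<|r|-2\Lambda$.

2) Let $H$ and $p^*$ be computed for $\mu=\sigma=1$. Then $r\le p^*<0$, and we choose $p_0\in\,]p^*,0[$. By \eqref{pstar}, there is $L\in\,]0,\ell[$ with $(p_0-r)H(-L)=2$. Let $y_t=1-(p_0-r)H(A_t\wedge0)$, and let $\theta$ be the time at which $A$ hits $-L$. We have $\lambda=|p_0|$ where $A<0$, and $\lambda=|r|>|p_0|$ elsewhere. Condition c) holds for $|x|\le1$ as soon as $\varepsilon(1+L)<|p_0|$.
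\end{proof}

In both cases, by Theorem \ref{main}, adding an arbitrarily small independent Brownian motion to $X$ restores uniqueness for all but countably many $x$.

\appendix

\section{Auxiliary results to Section \ref{setup}}\label{appA}

\begin{proof}[Proof of Proposition \ref{exist}]
We first prove a closure property. Let $I^n$ be strategies from $(t,i)$ that converge $du\otimes dP$-a.e., with $I^n_T\to\iota$ a.s.\ and with $EJ_{[t,T]}(I^n)$ bounded below. We claim that the limit has a version $I$ that is a strategy, with $I_T=\iota$ and
\begin{equation}\label{usc}
EJ_{[t,T]}(I)\ge\limsup_nEJ_{[t,T]}(I^n).
\end{equation}

Write $c(i,j)=\frac12(k-l)\cdot(j-i)+\|j-i\|$, where $\|e\|=\frac12\sum_m\kappa_m|e_m|$. We have
\[
\sum_{u\in[t,T]}D_u\Delta I_u=D_TI_T-D_tI_{t-}+\int_t^Tr_uD_uI_u\,du.
\]
So $EJ_{[t,T]}(I^n)$ is a bounded term, which converges by dominated convergence, minus $E\Sigma_n$, where $\Sigma_n=\sum_uD_u\|\Delta I^n_u\|$. By Fatou's lemma, $\liminf\Sigma_n$ is integrable.

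For a.e.\ $\omega$, take a subsequence that attains this lower limit. Its numbers of jumps are bounded, so along a further subsequence the successive modes are constant and the jump times converge. The limit path thus agrees a.e.\ with a c\`adl\`ag step function $I$ with $I_T=\iota$. The continuity of $D$ and the triangle inequality give $\sum_uD_u\|\Delta I_u\|\le\liminf\Sigma_n$. The process $I$ is adapted, since $I_u=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\int_u^{u+\varepsilon}I_s\,ds$ for $u<T$ and the filtration is right continuous. This proves \eqref{usc}.

By \eqref{sub} and the supermodularity of $f$,
\begin{equation}\label{Jsuper}
J(I\wedge I')+J(I\vee I')\ge J(I)+J(I').
\end{equation}
Fix the end modes, and let $I^n$ be within $2^{-n}$ of the supremum, which is finite by the decomposition above. By \eqref{Jsuper}, $I^n\vee\dots\vee I^m$ is within $2^{1-n}$ of the supremum. Applying \eqref{usc} as $m\to\infty$, and again as $n\to\infty$, we obtain a maximizer.

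Let $I^n$ be a maximizer with horizon $n$ and terminal mode $\on$, extended by $\on$ after time $n$. Let $I'$ be one with horizon $n+1$. The strategy $I^n\vee I'$ equals $\on$ from time $n$ on, so it is no better than $I^n$. By \eqref{Jsuper}, $I^{n+1}:=I^n\wedge I'$ is a maximizer with horizon $n+1$. This defines a decreasing sequence.

For $n\ge T$ the strategy $I^n$ is $T$-optimal. Comparing it with a strategy that does not switch before $T$, we see that $EJ_{[0,T]}(I^n)$ is bounded below. Hence the limit has a version $I$ that is a strategy, and $I^n_T\to I_T$ a.s.\ for almost every $T$. Fix such a $T$, and let $I'$ have the same end modes as $I$. Changing the last mode of $I'$ to $I^n_T$ gives
\[
EJ_{[0,T]}(I^n)\ge EJ_{[0,T]}(I')-E\big[D_T\,c(I_T,I^n_T)\big].
\]
By \eqref{usc}, $I$ is $T$-optimal. This holds for arbitrarily large $T$, so $I$ is optimal.
\end{proof}

\section{Auxiliary results to Section \ref{solution}}\label{appB}

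\begin{proof}[Proof of Proposition \ref{shoot}]
If $u_a'(z_0)=0$, we apply \eqref{voc} to $u_a-u_a(z_0)$, differentiate, and integrate by parts. This gives
\begin{equation}\label{der}
u_a'(z)=\tfrac12\sigma^2u_a''(z_0)\,g(z-z_0)-\int_{z_0}^zg(z-s)\,d\Pi(s).
\end{equation}
Let $a_0$ be the zero of $\Pi+rl$. For $a<a_0$ we have $u_a''(a)>0$, and we let $\beta(a)\in\,]a,\infty]$ be the first zero of $u_a'$ after $a$.

If $\ell<\infty$, then \eqref{der} with $z_0=a$ gives $u_a'(a+\ell)<0$, so $\beta(a)<a+\ell$. Whenever $\beta=\beta(a)$ is finite, \eqref{der} with $z_0=\beta$ and $z=a$ reads
\[
0=\tfrac12\sigma^2u_a''(\beta)\,g(a-\beta)+\int_a^\beta g(a-s)\,d\Pi(s).
\]
Therefore $u_a''(\beta)<0$, and then \eqref{der} shows that $u_a'<0$ on $]\beta,\beta+\ell[$.

Consider the disjoint sets
\[
O=\{a<a_0:\ u_a>k\text{ somewhere in }]a,\beta(a)[\,\},\qquad
U=\{a<a_0:\ \beta(a)<\infty,\ u_a(\beta(a))<k\}.
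\]
They are open, because $u_a$ depends continuously on $a$ in $C^2_{loc}$, and the zeros of $u_a'$ at $a$ and at $\beta(a)$ are simple.

By \eqref{der}, $u_{a_0}'<0$ just after $a_0$. Hence $\beta(a)\to a_0$ and $u_a(\beta(a))\to-l$ as $a\uparrow a_0$, and $U$ is not empty.

Choose $p>p_-$ and $L\in\,]0,\ell[$ with $(-rl-p)H(L)>\kappa$. If $a$ is so negative that $\Pi(a+L)\le p$, then $a<a_0$ and $u_a(a+L)>k$. On $[a,a+L]$, the function $u_a$ increases up to $\beta(a)$ and decreases afterwards. So $a\in O$.

By connectedness, there is $\gamma<a_0$ outside $O\cup U$. Suppose that $\beta(\gamma)=\infty$. Then $u_\gamma$ is increasing on $[\gamma,\infty[$, with values in $[-l,k]$, so $\frac12\sigma^2u_\gamma'+\mu u_\gamma$ is bounded below. But its derivative $ru_\gamma-\Pi$ is eventually smaller than a negative constant, which is a contradiction. Thus $\zeta=\beta(\gamma)$ is finite, $u_\gamma(\zeta)=k$, and \eqref{fit} holds.

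Conversely, let $(\gamma,\zeta)$ solve \eqref{fit}. Formula \eqref{der} with $z_0=\gamma$ and $z=\zeta$ gives $u_\gamma''(\gamma)>0$, that is, $\gamma<a_0$. Since $u_\gamma'<0$ on $]\beta(\gamma),\beta(\gamma)+\ell[$, we must have $\zeta=\beta(\gamma)$. The stated properties follow.
\end{proof}

\end{document}
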